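\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}

\title{A short proof of FDR control for active multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When exact p-values are costly, the active Benjamini-Hochberg (BH) procedure of Xu, Wang, Wasserman, Roeder and Ramdas uses cheap proxies to decide which of them to compute. With $K$ hypotheses, its false discovery rate (FDR) is at most $\alpha(1+\log(1/\alpha))$, $\alpha(3.18+\log(1/\alpha))$ and $\alpha\sum_{k\le K}1/k$ under positive, negative and arbitrary dependence, respectively. We prove all three bounds from first principles, by short calculations on a single count. The proof needs no Simes inequality, no FDR-linking theorem and no numerical estimate. It also lowers $3.18$ to $3$, uses negative dependence only for pairs, and avoids a step of the original argument that can fail for discrete p-values.
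\end{abstract}

\tableofcontents

\section{Introduction}

In a large screen, a valid p-value may be too expensive to obtain for every hypothesis, while a rough guess at it is nearly free. \citet{xu2025} proposed using the guess, or \emph{proxy}, to set the probability of paying for the true p-value. Their main theorem (Theorem~1 there) bounds the FDR of the BH procedure run on the resulting \emph{active} p-values.

The difficulty is that nothing is assumed about the proxies. The active p-values therefore need not share the dependence structure of the true ones. The original proof builds auxiliary p-values, argues that they inherit this structure, and appeals to three earlier FDR theorems. We show that one can instead count how many null p-values and null query coins fall below a threshold, and bound the normalized maximum of that count directly.

\paragraph{Outline} The rest of this section defines active p-values and reviews earlier proofs. Section~\ref{sec:count} bounds the count under each type of dependence. Section~\ref{sec:fdr} deduces the main theorem and the guarantee for proxy filtering. Appendix~\ref{sec:example} gives a counterexample to one step of the original proof, and is not needed for ours.

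\subsection{Active p-values: querying with uniform coins}

Let $\Ncal\subseteq[K]$ be the set of true nulls. The true p-values $\mathbf P\in[0,1]^K$ satisfy $\Prob(P_i\le s)\le s$ for $i\in\Ncal$ and $s\ge0$. The proxies $\mathbf Q\in[0,1]^K$ may have any joint law with $\mathbf P$. Fix $\gamma\in[0,1)$. Hypothesis $i$ is queried with probability $1-\gamma Q_i$, using a fresh coin for each $i$. As in \citet{xu2025}, we realize the coins by i.i.d.\ uniforms $U_1,\dots,U_K$ on $[0,1]$, independent of $(\mathbf P,\mathbf Q)$. The active p-values are
\begin{equation}\label{eq:active}
\tilde P_i=
\begin{cases}
P_i/(1-\gamma)&\text{if }U_i>\gamma Q_i\quad\text{(queried)},\\
Q_i&\text{if }U_i\le\gamma Q_i\quad\text{(not queried)}.
\end{cases}
\end{equation}
Our proof also covers $\gamma=1$ if a queried value is read as $+\infty$. Throughout, $\alpha\in(0,1]$ is the nominal level and $\ell_K=\sum_{k=1}^K1/k$. We write $\wedge$ for minimum, $\vee$ for maximum, and $x_+=x\vee0$.

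\paragraph{Related work.} The simplest earlier route that we know has three layers.
\begin{enumerate}
\item \citet{xu2025} bound $\tilde P_i$ below by $P_i^*=(P_i/(1-\gamma))\wedge(U_i/\gamma)$, and argue that positive and negative dependence pass from $\mathbf P$ to $\mathbf P^*$.
\item The FDR-linking theorem of \citet{su2018} bounds the FDR by an integral of the type~I error of the Simes test on the nulls.
\item That error is bounded at every level. Under positive dependence, this is the Simes inequality \citep{by2001}. Under negative dependence, \citet{chi2025} take a union bound over subsets of all sizes and apply Stirling's formula. Estimating the resulting integral gives $3.18$. The version that \citet{xu2025} cite is due to \citet{fischer2024}.
\end{enumerate}
The bound under arbitrary dependence is quoted from \citet{by2001}.

Our proof does without these layers, but borrows several ideas. The comparison of $\tilde P_i$ with $P_i$ and $U_i$ is from \citet{xu2025}. Self-consistency is from \citet{br2008}, and bounding the false discovery proportion by a maximum over the nulls is the first step of \citet{su2018}. Proposition~\ref{prop:arb} is the classical harmonic sum argument of \citet{by2001}. Proposition~\ref{prop:pos} combines their telescoping of conditional probabilities (see \citealp{wang2022}, for a short account) with the logarithm of a running maximum, a device from the pathwise proof of Doob's $L\log L$ inequality \citep{acciaio2013}. Using means at small thresholds and variances at large ones, as Proposition~\ref{prop:neg} does, appears in \citet{shang2026}. They treat Gaussian statistics by a dyadic union bound and obtain a larger coefficient on the logarithm. We have not seen the integral inequality \eqref{eq:integral}, or the resulting pairwise bound, in earlier work.

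In a different direction, \citet{kuang2025} obtain FDR at most $\alpha$ for a budgeted active procedure. They assume validity and positive dependence conditionally on the proxies, so their result does not cover the present setting.

\section{Maximal inequalities for the null count}\label{sec:count}

By \eqref{eq:active}, $\tilde P_i$ can be small only if $P_i$ or $U_i$ is small. We count these two possibilities separately. List the $2|\Ncal|$ variables $P_i,U_i$ with $i\in\Ncal$ as a vector $\mathbf W=(W_j)$. Give each $P_i$ the weight $w_j=(1-\gamma)\alpha/K$ and each $U_i$ the weight $w_j=\gamma\alpha/K$. For real $r\ge1$, define
\begin{equation}\label{eq:count}
A_j(r)=\{W_j\le w_jr\},\qquad N(r)=\sum_j\one_{A_j(r)},\qquad M=1\wedge\max_{k\in[K]}\frac{N(k)}k.
\end{equation}
Then $N$ is nondecreasing in $r$, and
\begin{equation}\label{eq:mean}
\Prob(A_j(r))\le w_jr,\qquad\sum_jw_j\le\alpha,\qquad\E[N(r)]\le\alpha r.
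\end{equation}
Section~\ref{sec:fdr} shows that $M$ bounds the false discovery proportion, so our task is to bound $\E[M]$.

\subsection{The count under arbitrary dependence}

\begin{proposition}\label{prop:arb}
For any joint law of the null p-values, $\E[M]\le\alpha\ell_K$.
\end{proposition}
\begin{proof}
Since $\frac1k=\frac1K+\sum_{r=k}^{K-1}\frac1{r(r+1)}$ and $N$ is nondecreasing,
\[
M\le\frac{N(K)}K+\sum_{r=1}^{K-1}\frac{N(r)}{r(r+1)}.
\]
By \eqref{eq:mean}, the right side has mean at most $\alpha+\sum_{r=1}^{K-1}\alpha/(r+1)=\alpha\ell_K$.
\end{proof}

\subsection{The count under positive dependence}

The vector $\mathbf P$ is \emph{positively regression dependent on the nulls} (PRDN) if, for each $i\in\Ncal$ and each increasing Borel set $D$, the probability $\Prob(\mathbf P_\Ncal\in D\mid P_i\le s)$ is nondecreasing in $s$ wherever it is defined. Here $\mathbf P_\Ncal=(P_i)_{i\in\Ncal}$, and a set is increasing if it is closed under raising coordinates.

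\begin{proposition}\label{prop:pos}
If the null p-values are independent or PRDN, then $\E[M]\le\alpha(1+\log(1/\alpha))$.
\end{proposition}
\begin{proof}
For any bounded Borel $f$ that is nonincreasing in each coordinate,
\begin{equation}\label{eq:mono}
\E[f(\mathbf W)\mid W_j\le s]\quad\text{is nonincreasing in $s$ wherever it is defined.}
\end{equation}
Indeed, if $W_j$ is independent of the other coordinates, integrating them out leaves a nonincreasing function of $W_j$ alone, for which \eqref{eq:mono} is clear. Otherwise $W_j$ is some $P_i$. Then we integrate out the uniforms and apply PRDN to the sublevel sets of the resulting function of $\mathbf P_\Ncal$.

Compute the maximum backwards from $K$, by setting
\[
M_{K+1}=\alpha,\qquad M_k=M_{k+1}\vee\Big(1\wedge\frac{N(k)}k\Big),\qquad L_k=\log(M_k/\alpha).
\]
Each $L_k$ is a nonincreasing function of $\mathbf W$, and $0=L_{K+1}\le\dots\le L_1\le\log(1/\alpha)$. Moreover,
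\[
M_k-M_{k+1}\le M_k(L_k-L_{k+1})\le\frac{N(k)}k(L_k-L_{k+1}).
\]
The first inequality is $1-x\le-\log x$ at $x=M_{k+1}/M_k$. The second holds because $L_k>L_{k+1}$ forces $M_k\le N(k)/k$. Summing over $k$ and using $M\le M_1$ gives
\[
\E[M]\le\alpha+\sum_j\sum_{k=1}^K\frac1k\,\E\big[\one_{A_j(k)}(L_k-L_{k+1})\big].
\]
Fix $j$, and let $m$ be the first $k\in[K]$ with $\Prob(A_j(k))>0$. If there is none, the inner sum is zero. Otherwise, by \eqref{eq:mean}, it is at most
\begin{align*}
w_j\sum_{k=m}^K\E[L_k-L_{k+1}\mid A_j(k)]
&\le w_j\sum_{k=m}^K\Big(\E[L_k\mid A_j(k)]-\E[L_{k+1}\mid A_j(k+1)]\Big)\\
&=w_j\,\E[L_m\mid A_j(m)]\le w_j\log(1/\alpha),
\end{align*}
where the first inequality is \eqref{eq:mono} applied to $L_{k+1}$. The weights sum to at most $\alpha$, which finishes the proof.
\end{proof}

\subsection{The count under negative dependence}

The vector $\mathbf P$ is \emph{weakly negatively dependent on the nulls} (WNDN) if
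\begin{equation}\label{eq:wndn}
\Prob(P_i\le s\text{ for all }i\in B)\le\prod_{i\in B}\Prob(P_i\le s)
\end{equation}
for all $B\subseteq\Ncal$ and $s\in[0,1]$. We say \emph{pairwise WNDN} for the weaker condition that \eqref{eq:wndn} holds when $|B|=2$.

\begin{proposition}\label{prop:neg}
If $\mathbf P$ is pairwise WNDN, then $\E[M]\le\alpha(3+\log(1/\alpha))$.
\end{proposition}
\begin{proof}
Distinct indicators in $N(r)$ have nonpositive covariance, because the $P_i$ share one threshold and the $U_i$ are independent of everything else. Hence $\Var N(r)\le\E[N(r)]\le\alpha r$. So $Z(r)=N(r)/(\alpha r)$ has mean at most $1$ and variance at most $1/(\alpha r)$.

Let $g(u)=1\wedge(3u/4-1)_+$, the c.d.f.\ of the uniform law on $[4/3,8/3]$. This law has mean $2$, so $\int_0^\infty(1-g(u))\,du=2$. The function $\psi(u)=ug(u)$ is nondecreasing on $[0,\infty)$, and
\[
0\le\psi(u)\le u\wedge(u-1)_+^2,
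\]
because $g$ vanishes on $[0,1]$ and $(u-1)^2-u(3u/4-1)=(u/2-1)^2$. Since $(Z(r)-1)_+\le|Z(r)-\E[Z(r)]|$, it follows that
\[
\E[\psi(Z(r))]\le\E[Z(r)]\wedge\Var Z(r)\le1\wedge\frac1{\alpha r}.
\]
For every $k\in[K]$, we have
\begin{equation}\label{eq:integral}
Z(k)-2\le\int_0^{Z(k)}g(u)\,du=\int_k^\infty\psi\Big(\frac{N(k)}{\alpha r}\Big)\frac{dr}r\le\int_1^\infty\psi(Z(r))\frac{dr}r.
\end{equation}
The equality is the substitution $u=N(k)/(\alpha r)$, and is trivial if $N(k)=0$. The last inequality holds because $N$ and $\psi$ are nondecreasing. The right side does not depend on $k$, so we may maximize over $k$ and then take expectations:
\[
\frac{\E[M]}\alpha\le2+\int_1^{1/\alpha}\frac{dr}r+\int_{1/\alpha}^\infty\frac{dr}{\alpha r^2}=3+\log(1/\alpha).\qedhere
\]
\end{proof}

\section{False discovery rate (FDR) control}\label{sec:fdr}

For a random discovery set $\Rcal\subseteq[K]$, write
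\[
\FDP(\Rcal)=\frac{|\Rcal\cap\Ncal|}{|\Rcal|\vee1},\qquad\FDR(\Rcal)=\E[\FDP(\Rcal)].
\]
A set $\Rcal$ is \emph{self-consistent} for a vector $\mathbf p$ if $p_i\le\alpha|\Rcal|/K$ for all $i\in\Rcal$. The BH procedure \citep{bh1995} finds the largest $k\in\{0,\dots,K\}$ such that at least $k$ entries of $\mathbf p$ are at most $\alpha k/K$, and rejects those entries. It makes at least $k$ rejections, so its output is self-consistent.

\subsection{The active BH procedure}

Active BH is BH applied to $\tilde{\mathbf P}=(\tilde P_1,\dots,\tilde P_K)$. The following result contains Theorem~1 of \citet{xu2025}, whose second case assumes WNDN and has $3.18$ in place of $3$.

\begin{theorem}\label{thm:main}
Let $\Rcal$ be the output of active BH, or any random set that is self-consistent for $\tilde{\mathbf P}$. For arbitrary proxies $\mathbf Q$,
\[
\FDR(\Rcal)\le
\begin{cases}
\alpha(1+\log(1/\alpha))&\text{if $\mathbf P$ is independent or PRDN},\\
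\alpha(3+\log(1/\alpha))&\text{if $\mathbf P$ is WNDN, or only pairwise WNDN},\\
\alpha\ell_K&\text{under arbitrary dependence}.
\end{cases}
\]
\end{theorem}
\begin{proof}
Suppose that $|\Rcal|=k\ge1$, and let $i\in\Rcal\cap\Ncal$, so that $\tilde P_i\le\alpha k/K$. If $i$ was queried, then $P_i\le(1-\gamma)\alpha k/K$. If it was not, then $U_i\le\gamma Q_i\le\gamma\alpha k/K$. In both cases $i$ contributes to $N(k)$, so $|\Rcal\cap\Ncal|\le N(k)$. Thus $\FDP(\Rcal)\le M$, which also holds when $\Rcal$ is empty. Now apply Propositions~\ref{prop:pos}, \ref{prop:neg} and~\ref{prop:arb}, respectively.
\end{proof}

\subsection{Proxy-filter and the e-value procedures}

The proxy-filter procedure of \citet{xu2025} selects hypotheses using $\mathbf Q$, replaces each unselected $P_i$ by $1$, and runs BH.

\begin{corollary}
Proxy-filter satisfies the three bounds of Theorem~\ref{thm:main}, for any selection rule.
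\end{corollary}
\begin{proof}
The input to BH is coordinatewise at least $\mathbf P$, so the output is self-consistent for $\mathbf P$. Apply Theorem~\ref{thm:main} with $\gamma=0$, for which $\tilde{\mathbf P}=\mathbf P$ almost surely.
\end{proof}

The e-value guarantees of \citet{xu2025} are already immediate, and we recall the known argument for completeness. Let $E_i$ be the true e-value and $F_i$ its proxy. The active e-value $\tilde E_i$ equals $F_i$ with conditional probability $1\wedge(\gamma/F_i)$, and $(1-\gamma)E_i$ otherwise. Its null mean is therefore at most $\gamma+(1-\gamma)=1$. A filtered e-value $\tilde E_i\in\{0,E_i\}$ also has null mean at most $1$. Every rejection of e-BH satisfies $\tilde E_i\ge K/(\alpha|\Rcal|)$, so $\FDP(\Rcal)\le(\alpha/K)\sum_{i\in\Ncal}\tilde E_i$ and $\FDR(\Rcal)\le\alpha$ \citep{wr2022}.

\section{Conclusion}

The FDR bounds for active BH all follow from one count, in which the proxies do not appear. Counting p-values and coins separately removes the need to show that dependence survives a minimum. Under positive dependence, one telescoping sum replaces both the Simes inequality and the linking theorem. Under negative dependence, a variance bound and a change of variables replace the linking theorem, the union bound over subsets, Stirling's formula and the estimate of the integral. We have not tried to optimize the constant $3$.

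\appendix

\section{Positive dependence need not survive a minimum}\label{sec:example}

The proof in \citet{xu2025} asserts that $\mathbf P^*$ is PRDN whenever $\mathbf P$ is, where $P_i^*=(P_i/(1-\gamma))\wedge(U_i/\gamma)$. The following example shows that this can fail.

Take two nulls and $\gamma=1/2$, so that $P_i^*=2(P_i\wedge U_i)$. Let $P_1=P_2$ equal $1/4$ with probability $1/4$, and $1$ otherwise. These p-values are valid and PRDN. The event
\[
\{P_2^*>1/2\}=\{P_1=1,\ U_2>1/4\}
\]
is increasing in $\mathbf P^*$ and has probability $9/16$. For $0<s<1/2$, it is independent of $\{P_1^*\le s\}=\{U_1\le s/2\}$, so its conditional probability is also $9/16$. At $s=1/2$, however,
\[
\Prob(P_2^*>1/2\mid P_1^*\le1/2)=\frac{(9/16)(1/4)}{7/16}=\frac9{28}<\frac9{16}.
\]
Thus $\mathbf P^*$ is not PRDN. The FDR bound itself remains true by Theorem~\ref{thm:main}, whose proof conditions on $P_i$ and on $U_i$ separately.

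\end{document}
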